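# Acceleration along the Path of Gradient Descent: Shadowing and Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) converges on a convex function whose gradient is Lipschitz only along the path that GD takes. We determine how far this guarantee can be accelerated. Suppose the gradient is $L$-Lipschitz within distance $\rho$ of the GD path, and a minimizer lies within distance $R$ of the start. The best error attainable with $k$ deterministic first-order queries has order $LR^2k^{-2}\min\{k,1+R/\rho\}$, up to a logarithm that appears only for small positive $\rho$. In particular, GD is an optimal method when $\rho=0$. The upper bound follows from a shadowing theorem: Nesterov's method with friction $r$ stays within $O(R/r)$ of the GD path forever, while covering at least $k^2/(2r)$ GD steps in $k$ iterations. No deterministic method trades speed for fidelity better, beyond a constant factor, even on globally smooth functions.

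## 1 Introduction

On an $L$-smooth convex function, GD has error $O(LR^2/k)$, and momentum improves this to the optimal $O(LR^2/k^2)$ (Nesterov, 1983; Nemirovski and Yudin, 1983). Global smoothness is more than GD needs. Mishkin et al. (2024) bound its error using only the *directional smoothness* on the chords between consecutive iterates. They also prove an accelerated bound in terms of the chords taken by an accelerated method.

These two bounds concern different paths. Momentum may carry the iterates into a region where the objective is much less smooth, so the bounds do not say which method is faster on a given problem. We therefore ask: **if the objective is smooth where GD goes, can any method beat GD?**

The answer depends on how far from the path the smoothness extends. If it extends to distance $\rho$, and the objective is only convex and differentiable elsewhere, the minimax error after $k$ queries satisfies

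$$
c\,\frac{LR^2}{k^2}\min\Big\{\frac{k}{\log(k+1)},\,1+\frac R\rho\Big\}
\;\le\;\mathrm{Err}_k(L,R,\rho)\;\le\;
C\,\frac{LR^2}{k^2}\min\Big\{k,\,1+\frac R\rho\Big\}. \tag{1}
$$

Throughout, $c$ and $C$ denote positive absolute constants. Our contributions are as follows.

**Shadowing.** Nesterov's method with momentum $(1-\frac{r-1}{k})_+$ follows a time-changed GD path to within $15R/r$. The bound holds at the usual step-size $1/L$ and is independent of the horizon and the dimension. It gives an accelerated rate from smoothness in an arbitrarily thin tube around the path.

**Optimal rates.** The choice $r\asymp1+R/\rho$ attains (1). For $\rho=0$ we remove the logarithm. Thus the $O(1/k)$ bound of Mishkin et al. (2024) cannot be improved by any deterministic first-order method under its own hypothesis.

**Simulating GD.** Locating the $T$-th GD iterate of a globally smooth convex function to within $\rho$ takes $\Theta(\min\{T,\sqrt{TR/\rho}\})$ queries. Varying the friction in Nesterov's method realizes this whole trade-off.

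### 1.1 Additional Related Work

Adaptive methods are usually analyzed through smoothness estimates at their own iterates (Malitsky and Mishchenko, 2020; Lin and Zhang, 2026). Generalized smoothness conditions instead constrain the function everywhere (Li et al., 2023; Rudomanov et al., 2026). Our assumption is local to one path, and is the same for every method being compared.

The closest lower bound is by Goujaud et al. (2022). They show that the rate $1/k$ is optimal for convex functions with a quadratic upper bound at the solution set. We must instead keep the gradient Lipschitz around an entire trajectory, which the competing method is free to follow. Our construction uses smoothed maxima (Nesterov, 2005; Guzmán and Nemirovski, 2015) and the standard resisting oracle (Nemirovski and Yudin, 1983; Carmon et al., 2020).

Up to initialization, our momentum schedule is that of Chambolle and Dossal (2015) and Su et al. (2016). Lemma B.1 adapts the summability estimates of Chambolle and Dossal (2015) and Attouch and Peypouquet (2016). Kovachki and Stuart (2021) relate momentum to gradient flow for small step-sizes on finite time intervals. Attouch et al. (2022) derive inertial dynamics by rescaling and averaging the flow. Attia and Koren (2021) show that Nesterov's method can amplify perturbations exponentially, so uniform shadowing does not follow from stability of its iteration.

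Finally, we use two known ideas. Momentum is the slope of an averaged affine model (Schaipp et al., 2024), like the aggregate cut of Kiwiel (1983). Linearization errors control the *squared* distance to a convex gradient flow (Nochetto et al., 2000). Our main new estimate bounds the accumulated error of the momentum model.

## 2 Smoothness near the Path

Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with minimum value $f^*$. Write

$$B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

The GD iterates are $u_0=0$ and $u_{i+1}=u_i-\nabla f(u_i)/L$. Let $u(t)$ be their piecewise linear interpolation, with $u(i)=u_i$. The *tube* $\Gamma_\rho$ is the union of the closed balls of radius $\rho$ centered at the points $u(t)$, $t\ge0$.

**Definition 2.1.** For $\rho\in[0,\infty]$, the class $\mathcal F(L,R,\rho)$ consists of the convex differentiable functions, in any dimension, that have a minimizer $x^*$ with $\|x^*\|\le R$ and satisfy

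$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\qquad\text{whenever }[x,y]\subseteq\Gamma_\rho .$$

In the terminology of Mishkin et al. (2024), the point-wise directional smoothness is at most $2L$ on every chord in the tube. The case $\rho=\infty$ is ordinary $L$-smoothness. The case $\rho=0$ constrains only the path, and already makes every GD step adapted in their sense.

The usual consequences of smoothness have local versions. All proofs are in the appendices.

**Lemma 2.2.** Let $g=\nabla f(y)-\nabla f(x)$.

- (a) If $\nabla f$ is $L$-Lipschitz on $[x,y]$, then $B(y,x)\le\frac L2\|y-x\|^2$.
- (b) If it is $L$-Lipschitz on the ball of radius $\|y-x\|$ around $y$, then $B(y,x)\ge\|g\|^2/(2L)$.
- (c) If it is $L$-Lipschitz on the ball of radius $\rho>0$ around every point of $[x,y]$, then $\langle g,y-x\rangle\ge\|g\|^2/L$.

**Lemma 2.3.** Let $f\in\mathcal F(L,R,\rho)$ and $a_i=\|u_{i+1}-u_i\|^2$. For $i\ge1$,

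$$f(u_i)-f^*\le\frac{LR^2}{2i},\qquad \sum_{j\ge1}ja_j\le R^2 .$$

If $\rho>0$, then $(a_i)$ is non-increasing, $a_i\le 2R^2/(i(i+1))$, and $\frac{d}{dt}f(u(t))\le-La_{i+1}$ for $t\in(i,i+1)$.

The first inequality is the constant-step, last-iterate form of the convex bound of Mishkin et al. (2024).

## 3 Path-Following Acceleration

Fix an integer $r\ge8$, the *friction*. Starting from $x_{-1}=x_0=0$, run Nesterov's method:

$$
y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\tfrac1L\nabla f(y_k),\qquad
\beta_k=\begin{cases}0,&k<r,\\ \frac{k+1-r}{k},&k\ge r.\end{cases} \tag{2}
$$

The first $r$ steps are GD steps. In general, we show that step $k$ does the work of $m_k$ GD steps, where

$$m_k=\max\Big\{1,\frac{k+1}{r}\Big\},\qquad t_k=\sum_{j<k}m_j\ \ge\ \max\Big\{k,\frac{k^2}{2r}\Big\}.$$

**Theorem 3.1.** Let $f\in\mathcal F(L,R,\rho)$ with $\rho>0$, and let $r\ge\max\{8,60R/\rho\}$. For every $k\ge1$,

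$$\|x_k-u(t_k)\|\le\frac{15R}{r},\qquad f(x_{k+1})-f^*\le\frac{2rLR^2}{k^2}.$$

For globally smooth functions, the theorem holds for every $r\ge8$. In particular, if there are many minimizers, every cluster point of (2) is within $15R/r$ of the one selected by GD.

To describe the proof, take $L=1$ and put $g_k=\nabla f(y_k)$ and $p_k=(x_k-x_{k+1})/m_k$. Since $\beta_km_{k-1}=m_k-1$, iteration (2) reads

$$y_k=x_k-(m_k-1)p_{k-1},\qquad m_kp_k=(m_k-1)p_{k-1}+g_k. \tag{3}$$

Hence $p_k$ is the slope of the affine function $\ell_k$ defined by

$$m_k\ell_k(x)=(m_k-1)\ell_{k-1}(x)+f(y_k)+\langle g_k,x-y_k\rangle .$$

No initial value is needed because $m_0=1$, and convexity gives $\ell_k\le f$. The method therefore moves for time $m_k$ along an approximate gradient. We measure the approximation by

$$F_k=f(y_k)-\ell_{k-1}(y_k)\ge0 .$$

**Lemma 3.2.** Let $L=1$ and $k\ge r-1$. If $B(y_k,y_{k+1})\ge\frac12\|g_{k+1}-g_k\|^2$, then

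$$F_{k+1}\le\Big(1-\frac1{m_k}\Big)F_k+\frac{m_{k+1}^2}{2}\big(\|p_k\|^2-\|p_{k+1}\|^2\big).$$

Thus the model error can grow only when the speed $\|p_k\|$ falls. Summation gives $\sum_{k\ge r}m_kF_k=O(R^2/r^2)$, which controls the squared distance to the GD path. That distance bound in turn keeps the next step inside the tube.

## 4 Lower Bounds

A *deterministic method* knows the dimension and all problem parameters. It makes $k$ adaptive queries, receives $f$ and $\nabla f$ at each, and returns a point. Neither the queries nor the output need lie in the span of the gradients.

### 4.1 Simulating Gradient Descent

We first show that (2) follows the GD path as fast as possible.

**Theorem 4.1.** Let $T\ge400$ and $0<\rho\le R/800$. The least number of queries with which a deterministic method can return a point within $\rho$ of $u_T$, for every $f\in\mathcal F(L,R,\infty)$, is

$$\Theta\big(\min\{T,\sqrt{TR/\rho}\}\big).$$

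The hard function has a clock coordinate that activates $n\asymp\min\{T,R/\rho\}$ small problems in turn. Each takes about $\sqrt{T/n}$ queries to solve, and a query advances only one of them. GD solves them all in passing. It thereby acquires a displacement of size about $R/n$, which we call the *key*.

### 4.2 Minimization

A minimization method need not follow GD, and the key barely affects the function value. We therefore add a *lock*. This is a convex term that is smooth near the trajectory carrying the key, but behaves like a hard non-smooth function where the key is missing.

Let $\mathrm{Err}_k(L,R,\rho)$ be the infimum, over deterministic $k$-query methods, of the worst-case optimality gap on $\mathcal F(L,R,\rho)$.

**Theorem 4.2.** Inequality (1) holds for all $k\ge1$ and $\rho\in[0,\infty]$. Moreover,

$$c\,\frac{LR^2}{k}\le\mathrm{Err}_k(L,R,0)\le\frac{LR^2}{2k}.$$

The bounds match up to constants when $\rho=0$ and whenever $1+R/\rho\le k/\log(k+1)$. Up to the logarithm, acceleration begins when the tube is wider than $R/k$, the scale of a GD step in Lemma 2.3. The full rate $LR^2/k^2$ requires a tube of width comparable to $R$.

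The theorem also limits accelerated path-dependent bounds. Suppose a deterministic method guarantees error $O(\bar MR^2/k^2)$ after $k$ queries, where $\bar M$ is any summary of the directional smoothness on its own path. Then $\bar M=\Omega(kL)$ on some function whose gradient is $L$-Lipschitz along the entire GD path.

## 5 Conclusion

Smoothness along the GD path suffices for the rate $1/k$ and no better. Smoothness in a tube permits acceleration at a cost inversely proportional to the width. Nesterov's method with enough friction attains this rate because it retraces the GD path.

Our lower bounds concern deterministic methods, and a logarithmic gap remains when $0<\rho\lesssim R\log(k+1)/k$. We also use a single constant $L$ along the path. The corresponding question for varying step-sizes remains open.

## A Proofs for Section 2

In Appendices A and B we divide $f$ by $L$, so that $L=1$.

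*Proof of Lemma 2.2.* Part (a) follows by integration. For (b), the non-negative function $B(\cdot,x)$ has gradient $g$ at $y$, and $\|g\|\le\|y-x\|$. Applying (a) to the step from $y$ to $y-g$ gives $0\le B(y,x)-\frac12\|g\|^2$.

For (c), divide $[x,y]$ into $q$ equal pieces of length at most $\rho$, with gradient increments $w_1,\dots,w_q$. Applying (b) in both directions gives $\langle w_j,y-x\rangle\ge q\|w_j\|^2$. Sum over $j$ and use $q\sum_j\|w_j\|^2\ge\|g\|^2$. ∎

If $y^+=y-\nabla f(y)$ and $B(y^+,y)\le\frac12\|y^+-y\|^2$, then convexity gives, for every $z$,

$$f(y^+)+\tfrac12\|y^+-z\|^2\le f(z)+\tfrac12\|y-z\|^2. \tag{4}$$

*Proof of Lemma 2.3.* Inequality (4) holds for $y=u_i$. Taking $z=x^*$ and summing gives $\sum_{i\ge1}(f(u_i)-f^*)\le R^2/2$. Taking $z=u_i$ gives $a_i\le2(f(u_i)-f(u_{i+1}))$. The first two claims follow by monotonicity and summation by parts.

If $\rho>0$, Lemma 2.2(c) gives $\langle\nabla f(u_i),\nabla f(u_{i+1})\rangle\ge a_{i+1}$. Thus $a_{i+1}\le a_i$, and the bound on $a_i$ follows from $\sum_jja_j\le R^2$. On $(i,i+1)$, convexity bounds the derivative of $f(u(t))$ by its limit at the right endpoint, which is at most $-a_{i+1}$. ∎

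## B Proofs for Section 3

Write $\delta_k=f(x_k)-f^*$, $V_k=\|x_k-x_{k-1}\|^2$, $P_k=\|p_k\|^2$, and $E_k=f-\ell_k$. Each $E_k$ is a non-negative convex function, and $E_k(y_k)=(1-1/m_k)F_k$.

*Proof of Lemma 3.2.* Put $w=g_{k+1}-p_k$ and $w'=g_k-p_k$. By (3),

$$y_{k+1}-y_k=-m_{k+1}p_k-w',\qquad w=m_{k+1}(p_{k+1}-p_k).$$

Since $\nabla E_k(y_{k+1})=w$,

$$
\begin{aligned}
F_{k+1}&=E_k(y_k)+\langle w,y_{k+1}-y_k\rangle-B(y_k,y_{k+1})\\
&\le E_k(y_k)-m_{k+1}\langle w,p_k\rangle-\langle w,w'\rangle-\tfrac12\|w-w'\|^2\\
&=E_k(y_k)+\tfrac12m_{k+1}^2(P_k-P_{k+1})-\tfrac12\|w'\|^2. \qquad ∎
\end{aligned}
$$

**Lemma B.1.** Let $n\ge r$, and suppose (4) holds for $y=y_0,\dots,y_n$. Then

$$\delta_{n+1}\le\frac{2rR^2}{n^2},\qquad\sum_{k=r}^nkV_k\le5R^2 .$$

*Proof.* Let $\tau_k=\max\{1,k/(r-2)\}$ and $z_k=x_k+\tau_k(y_k-x_k)$. Since $\beta_{k+1}\tau_{k+1}=\tau_k-1$, we have $z_{k+1}=x_k+\tau_k(x_{k+1}-x_k)$. Taking $z=x_k+(x^*-x_k)/\tau_k$ in (4) gives

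$$\tau_k^2\delta_{k+1}+\tfrac12\|z_{k+1}-x^*\|^2\le(\tau_k^2-\tau_k)\delta_k+\tfrac12\|z_k-x^*\|^2 .$$

As $\tau_k^2-\tau_{k-1}^2\le\tau_k/3$, summing gives $\sum_{k=1}^n\tau_k\delta_k\le\frac34R^2$. Hence $\sum_{k=1}^nk\delta_k\le\frac34(r-2)R^2$.

Next let $W_k=\delta_k+\frac12V_k$. Taking $z=x_k$ in (4) gives $W_{k+1}\le\delta_k+\frac12\beta_k^2V_k$. For $k\ge r$ we have $(k-1)^2-(k+1-r)^2\ge(r-2)k$, so

$$k^2W_{k+1}+\tfrac{r-2}{2}\,kV_k\le(k-1)^2W_k+2k\delta_k .$$

Sum from $r$ to $n$, using $W_r\le\delta_{r-1}\le R^2/(2(r-1))$. This gives

$$n^2W_{n+1}+\tfrac{r-2}{2}\sum_{k=r}^nkV_k\le\big(2r-\tfrac72\big)R^2,$$

which implies both claims. ∎

We also need to view a stretch of the GD path as one approximate gradient step. Let $\bar\ell_k\le f$ be the average, over $t\in[t_k,t_{k+1})$, of the tangent to $f$ at $u_{\lfloor t\rfloor}$. Its slope is $\bar p_k=(u(t_k)-u(t_{k+1}))/m_k$. Put $e_k=(f-\bar\ell_k)(u(t_{k+1}))$.

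**Lemma B.2.** If $\rho>0$, then $\sum_{k\ge r}m_ke_k\le32R^2/r^2$.

*Proof.* Let $i_0=\lfloor t_k\rfloor$ and $i_1=\lceil t_{k+1}\rceil$. For $i_0\le i<i_1$, Lemma 2.3 gives

$$f(u(t_{k+1}))-f(u_i)\le-(t_{k+1}-i)a_{i_1},\qquad\|u(t_{k+1})-u_i\|\le(t_{k+1}-i)\sqrt{a_i}.$$

Thus $B(u(t_{k+1}),u_i)\le(t_{k+1}-i)(a_i-a_{i_1})$, and so $e_k\le2m_k(a_{i_0}-a_{i_1})$.

Every such $i$ is at least $k$, so $m_k\le2i/r$. Each $i$ occurs for at most two values of $k$, because $m_k\ge1$. Therefore

$$\sum_{k\ge r}m_ke_k\le\frac{16}{r^2}\sum_{i\ge1}i^2(a_i-a_{i+1})\le\frac{32}{r^2}\sum_{i\ge1}ia_i\le\frac{32R^2}{r^2}. \qquad ∎$$

*Proof of Theorem 3.1.* For $k<r$ the claims follow from Lemma 2.3, since $x_j=u_j$ for $j\le r$.

Put $\kappa=6R/r$. Call $k\ge r$ *safe* if $\|x_k-x_{k-1}\|\le\kappa$, $\|y_{k-1}-x_{k-1}\|\le\kappa$, and the ball of radius $6\kappa$ around $x_k$ lies in $\Gamma_\rho$. The index $r$ is safe by Lemma 2.3. We suppose that $r,\dots,n$ are safe, prove both claims at $n$, and show that $n+1$ is safe.

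*Step 1: smoothness at a safe index $k$.* We have $\|y_k-x_k\|\le\kappa$ and $\|g_{k-1}\|=\|y_{k-1}-x_k\|\le2\kappa$. Hence

$$\|y_k-y_{k-1}\|\le3\kappa,\qquad\|g_k\|\le5\kappa,\qquad\|x_{k+1}-x_k\|\le6\kappa .$$

Lemma 2.2(a) now gives (4) for $y=y_k$, and Lemma 2.2(b) gives $B(y_{k-1},y_k)\ge\frac12\|g_k-g_{k-1}\|^2$.

The point $x_{k+1}+p_k$ lies on $[x_k,x_{k+1}]$ and equals $y_k-\nabla E_k(y_k)$. By Lemma 2.2(a), $E_k(x_{k+1}+p_k)\le E_k(y_k)\le F_k$. By (3), $x_{k+1}$ lies between $x_{k+1}+p_k$ and $y_{k+1}$. Convexity therefore gives

$$E_k(x_{k+1})\le F_k+F_{k+1}. \tag{5}$$

*Step 2: the total model error.* For $k\ge r$ we have $m_{k+1}=m_k+1/r$, so

$$m_{k+1}^2(1-1/m_k)\le m_k^2-m_k/2,\qquad m_{k+1}^4-m_k^4\le5m_k^3/r .$$

Multiply Lemma 3.2 by $2m_{k+1}^2$ and sum over $k=r-1,\dots,n-1$. The coefficient of $F_{r-1}$ vanishes, and we obtain

$$\sum_{k=r}^nm_kF_k+m_n^4P_n\le m_r^4P_{r-1}+\frac5r\sum_{k=r}^{n-1}m_k^3P_k .$$

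Since $P_{r-1}=a_{r-1}$, the first term on the right is at most $4R^2/r^2$. Since $m_k^3P_k=(k+1)V_{k+1}/r$, Lemma B.1 bounds the second by $25R^2/r^2$. Consequently

$$\sum_{k=r}^nm_kF_k\le\kappa^2,\qquad\|x_{n+1}-x_n\|\le\kappa. \tag{6}$$

*Step 3: distance to the path.* Let $D_k=x_k-u(t_k)$. Adding $\ell_k(u(t_{k+1}))\le f(u(t_{k+1}))$ and $\bar\ell_k(x_{k+1})\le f(x_{k+1})$ gives

$$\langle p_k-\bar p_k,D_{k+1}\rangle\ge-E_k(x_{k+1})-e_k .$$

As $D_k=D_{k+1}+m_k(p_k-\bar p_k)$, it follows that

$$\|D_{k+1}\|^2\le\|D_k\|^2+2m_k\big(E_k(x_{k+1})+e_k\big).$$

Now $D_r=0$, so (5), (6) and Lemma B.2 give

$$\|D_n\|^2\le4\kappa^2+64R^2/r^2\le(15R/r)^2 .$$

The bound on $\delta_{n+1}$ is Lemma B.1. Finally, $\|x_{n+1}-u(t_n)\|\le21R/r$ and $21R/r+6\kappa\le\rho$. Together with (6) and $\|y_n-x_n\|\le\kappa$, this shows that $n+1$ is safe. ∎

## C Proofs for Section 4

Auxiliary notation in this appendix is independent of Appendix B. Rescaling the argument and the value of a function rescales its GD path. We may therefore use convenient values of $L$ and $R$, provided we track $R/\rho$ and the error divided by $LR^2$.

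A function $F$ of $(s,\xi)\in\mathbb R\times\mathbb R^N$ *reveals* the index $l$ at a point if $\xi_l=0$ and $\partial F/\partial\xi_l\ne0$ there.

**Lemma C.1.** Suppose $F$ is differentiable and reveals at most two indices at every point. Consider a deterministic method making $k\le N/4$ queries in dimension $d=N+k+2$. There are a matrix $Q\in\mathbb R^{(N+1)\times d}$ with orthonormal rows and a set $U$ of at least $N/2$ indices with the following property. When the method is run on $F\circ Q$, the images under $Q$ of its queries and its output all satisfy $\xi_U=0$.

*Proof.* Fix the row for $s$, and choose the other rows during the run. At a query, evaluate $F$ with every unassigned coordinate set to zero. At most two unassigned coordinates have non-zero partial derivatives. Assign them unit rows orthogonal to all other assigned rows and to all queries so far, including the current one. This determines the answer and preserves the earlier answers.

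At the end, at least $N-2k$ indices are unassigned. Let these form $U$, and choose their rows in the same way, orthogonal also to the output. ∎

If $F\in\mathcal F(L,R,\rho)$, then $F\circ Q$ belongs to the same class. Indeed, its GD path is $Q^\top u(t)$, and $Q$ maps its tube into the tube of $F$.

### C.1 The key

Fix integers $n,m\ge1$, and let

$$N=nm,\qquad\alpha=\frac1{20n},\qquad L\ge400Nm .$$

For $x=(s,\xi)$, write $z=\sqrt N\,\xi$. We index its coordinates either by $l\in[N]$ or by $(i,j)\in[n]\times[m]$. Define

$$h_{ij}(x)=\frac1{8n^2}\Big(1-\frac j{4m}-\frac{z_{ij}}\alpha\Big)-\frac12\Big(s-\frac in\Big)^2,$$

$$h(x)=\tfrac12(s-6)^2+\max\big\{0,\max_{i,j}h_{ij}(x)\big\},\qquad
f_{\rm key}(x)=\min_{x'}\Big\{h(x')+\tfrac L4\|x'-x\|^2\Big\}.$$

The function $h$ is a maximum of affine functions and one convex quadratic. Its Moreau envelope $f_{\rm key}$ is therefore convex and $L/2$-smooth. It satisfies $f_{\rm key}\ge\frac14(s-6)^2$, and it vanishes when $s=6$ and $\xi\ge0$.

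Let $x'$ denote the minimizing point above. Then $\nabla f_{\rm key}(x)=\frac L2(x-x')$, so a GD step sends $x$ to $(x+x')/2$. The optimality condition is

$$z'_{ij}=z_{ij}+\frac{100N\alpha}{L}\pi_{ij},\qquad
\frac L2(s'-s)=6-\pi_0s'-\sum_{i,j}\pi_{ij}\frac in. \tag{7}$$

Here $(\pi_0,\pi_{ij})$ is a probability vector supported on the terms that attain the maximum at $x'$, with $\pi_0$ attached to the term $0$. In particular, $0\le z'_{ij}-z_{ij}\le\alpha/(4m)$. Since $\pi_{ij}>0$ requires $h_{ij}(x')\ge0$,

$$z_{ij}\ge0\text{ and }\pi_{ij}>0\quad\Longrightarrow\quad z'_{ij}\le\alpha\text{ and }|s'-i/n|<1/(2n). \tag{8}$$

For $\xi\ge0$, the clock satisfies

$$s\le6\ \Rightarrow\ s'\le\min\{6,\,s_++12/L\},\qquad
0\le s\le2\ \Rightarrow\ 6/L\le s'-s\le12/L. \tag{9}$$

To check this, consider the right side of the second equation in (7). It is positive if $s'<0$, at most $6$ if $s'\ge0$, and at least $3$ if $s'\le3$. By (8), it equals $6-s'$ if $s'\ge3/2$.

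**Lemma C.2.** The function $f_{\rm key}$ reveals at most one index at each point.

*Proof.* Suppose $z_{ij}=0$ and $\pi_{ij}>0$. Then (8) determines $i$. If also $z_{ij'}=0$ for some $j'<j$, then $z'_{ij'}\le\alpha/(4m)$ and $z'_{ij}>0$. These give $h_{ij'}(x')>h_{ij}(x')$, a contradiction. Thus $j$ is determined too. ∎

**Lemma C.3.** Along GD on $f_{\rm key}$, each $z_l$ is non-decreasing and stays in $[0,\alpha]$. The first iterate with $s>7/4$ has index at most $L$. It satisfies $s\le1.8$ and $z_l\ge\alpha/4$ for every $l$.

*Proof.* The first claim follows from (7) and (8). By (9), the clock advances by between $3/L$ and $6/L$ per step while $s\le2$. This gives the bounds on the index and on $s$.

Fix $i$. At least $\lfloor L/(24n)\rfloor\ge L/(48n)$ iterates satisfy $|s-i/n|\le1/(8n)$. At these iterates $|s'-i/n|\le1/(4n)$, so only $\pi_0$ and $\pi_{i1},\dots,\pi_{im}$ can be positive.

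If $\pi_0=0$ at all of them, each step raises $\sum_jz_{ij}$ by $50N\alpha/L$. The total exceeds $m\alpha$, which is impossible. So at one of these iterates $\pi_0>0$, and hence $h_{ij}(x')\le0$ for every $j$. This gives $z'_{ij}\ge\alpha/2$, and therefore $z_{ij}\ge\alpha/4$. ∎

*Proof of Theorem 4.1.* For the upper bound, run (2) with $r=\lceil17R/\rho\rceil$, and return $x_k$ for the largest $k$ with $t_k\le T$. Then $k\le\min\{T,\sqrt{2rT}\}$. If $k<r$, then $x_k=u_T$. Otherwise Lemma 2.3 gives $\|u_T-u(t_k)\|\le m_k\sqrt{a_k}\le2R/r$, and Theorem 3.1 gives $\|x_k-u_T\|\le\rho$.

For the lower bound, rescale so that $R=6$ and $L=T$. Choose

$$n=\Big\lfloor\min\Big\{\frac R{800\rho},\frac T{400}\Big\}\Big\rfloor,\qquad m=\Big\lfloor\sqrt{\frac T{400n}}\Big\rfloor .$$

If $k\le N/4$, apply Lemma C.1 to $f_{\rm key}$. The output has $\xi_U=0$, whereas $u_T$ has $z_l\ge\alpha/4$ for all $l$. Their distance is at least $\alpha/(4\sqrt2)>\rho$. Thus a successful method needs $k>N/4\ge c\sqrt{nT}$. ∎

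### C.2 The lock

Let $\varepsilon=\alpha/(100N)$ and $\nu=\log(40n)$, and set $\phi(s)=\nu^{-1}\log(1+e^{\nu(s-3)})$. This function is convex and increasing, and

$$\phi'\le\min\{1,\nu\phi\},\quad\phi''\le\nu,\quad\phi(2)\le\alpha/2,\quad\phi(6)\le4,\quad\phi(s)\ge s-3. \tag{10}$$

For $U\subseteq[N]$ with $|U|\ge N/2$, let $\sigma$ be the mean of $z_l$ over $l\in U$. It is a $\sqrt2$-Lipschitz function of $\xi$. We also allow $U=\emptyset$, with $\sigma\equiv0$. Define

$$v_l=-z_l-l\varepsilon\quad(1\le l\le N),\qquad v_0=\frac1{16N}\sum_{l=1}^Nv_l-(N+1)\varepsilon,$$

$$\Delta=\frac1{16}\Big(\varepsilon^2+\sigma_+^2+\sum_{l=1}^N(v_l)_+^2\Big)^{1/2},\qquad
\Phi=\max_p\Big\{\sum_{l=0}^Np_lv_l+\frac\Delta2(1-\|p\|^2)\Big\},$$

where $p$ ranges over probability vectors. Thus $\Phi$ is a smoothed maximum whose smoothing width $\Delta$ grows with $\sigma$.

As a maximum of convex functions of $\xi$, $\Phi$ is convex. The maximizer is unique. It is $p_l=(v_l-\theta)_+/\Delta$, where $\theta$ solves $\sum_{l=0}^N(v_l-\theta)_+=\Delta$. Hence $\Phi$ is continuously differentiable, with

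$$\nabla\Phi=\sum_{l=0}^Np_l\nabla v_l+\tfrac12(1-\|p\|^2)\nabla\Delta,\qquad
\max_lv_l\le\Phi\le\max_lv_l+\Delta/2. \tag{11}$$

Our hard function is the convex differentiable function

$$f_U=f_{\rm key}+f_{\rm lock},\qquad f_{\rm lock}=96\,\nu\,b^2,\qquad b=\big(\phi(s)-\alpha+\Phi(\xi)\big)_+ .$$

**Lemma C.4.** The function $f_\emptyset$ reveals at most two indices at each point. If $|U|\ge N/2$, then at every point with $\xi_U=0$, the functions $f_U$ and $f_\emptyset$ have the same value and gradient, and $f_U\ge1/4$.

*Proof.* Take $U=\emptyset$, and suppose some coordinate of $\xi$ vanishes. Let $l_0$ be the smallest such index, and put $S=\sum_{l\ge1}(v_l)_+$. Then $\Delta\le(\varepsilon+S)/16$.

If $\theta<-(l_0+1)\varepsilon$, then $\sum_l(v_l-\theta)_+>S+\varepsilon$, a contradiction. So $\theta\ge-(l_0+1)\varepsilon$, and $p_l=0$ at every other vanishing coordinate.

Suppose $p_0>0$. Then $v_0>\theta\ge-(N+1)\varepsilon$, so $S>0$ and $\theta<S/(16N)-\varepsilon$. Summing over the indices $l\ge1$ with $v_l>0$ gives $\Delta\ge\frac{15}{16}S+\varepsilon$, again a contradiction. Thus $p_0=0$.

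Also, $\partial\Delta/\partial\xi_l=0$ whenever $\xi_l=0$. By (11), the lock can reveal only $l_0$. Lemma C.2 completes the first claim.

Now let $|U|\ge N/2$ and $\xi_U=0$. Both $\sigma_+^2$ and its gradient vanish, which gives the agreement with $f_\emptyset$. Moreover $\Phi\ge-N\varepsilon$, so $b\ge(s-4)_+$. Therefore $f_U\ge\frac14(s-6)^2+(s-4)_+^2\ge\frac14$. ∎

From now on $|U|\ge N/2$. Write $\mu=\min_lz_l$, and define the closed convex sets

$$\mathcal X_1=\{s\le1.8,\ \ 0\le z_l\le\alpha\text{ for all }l\},$$

$$\mathcal X_2=\{s\le6,\ \ \mu\ge\alpha/4,\ \ \max_lz_l\le4\mu,\ \ \phi(s)\le8\mu\}.$$

On $\mathcal X_1$, every $v_l$ is negative and $\Phi\le\Delta/2\le\alpha/16$. Hence $b=0$ there, by (10).

On $\mathcal X_2$, we have $v_l\le-\mu$ for $l\ge1$, while $-\mu/2\le v_0\le-\mu/16$ and $\Delta\le\mu/2$. Hence $p_0=1$, and

$$\Phi=v_0,\qquad\nabla\Phi=-\frac{\mathbf 1}{16\sqrt N}\qquad\text{on }\mathcal X_2. \tag{12}$$

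In particular, $f_U$ vanishes at the point with $s=6$ and $z=64\cdot\mathbf 1$. So its minimum is $0$, and it has a minimizer of norm at most $65$.

**Lemma C.5.** The GD path of $f_U$ lies in $\mathcal X_1\cup\mathcal X_2$.

*Proof.* The lock has zero gradient on $\mathcal X_1$. By Lemma C.3, the iterates stay in $\mathcal X_1$ until they reach $\mathcal X_1\cap\mathcal X_2$. Both sets are convex, so it suffices to show that a GD step $x\mapsto x^+$ preserves $\mathcal X_2$.

By (7) and (8), the key raises some of the $z_l$ to values at most $\alpha\le4\mu$, and leaves the others unchanged. By (12), the lock adds $12\nu b/L$ to every $z_l$. The two conditions involving only $z$ are therefore preserved, and

$$\mu^+\ge\mu+12\nu b/L .$$

The lock can only decrease $s$, so (9) gives $s^+\le\min\{6,s_++6/L\}$. If $s<0$, then $\phi(s^+)\le\alpha/2\le8\mu^+$. Otherwise, (10) and $12\nu/L\le1/3$ give

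$$\phi(s^+)\le e^{6\nu/L}\phi(s)\le(1+12\nu/L)\,\phi(s).$$

If $\phi(s)\le6\mu$, this is at most $8\mu$. If $\phi(s)>6\mu$, then $b\ge6\mu-4\mu-\mu/2\ge\mu$, so $\mu^+\ge(1+12\nu/L)\mu$. In both cases $\phi(s^+)\le8\mu^+$. ∎

**Lemma C.6.** There is an absolute constant $C_0\ge400$ with the following properties.

- (a) If $L=C_0N(m+\nu)$, then $f_U\in\mathcal F(L,65,\alpha/16)$.
- (b) If $L=C_0Nm$, then $f_U\in\mathcal F(L,65,0)$.

*Proof.* The key is globally $L/2$-smooth, so we need only bound the smoothness of the lock. For a map $G$, write $\operatorname{lip}G(x)=\limsup_{y\to x}\|G(y)-G(x)\|/\|y-x\|$.

The maps $v$ and $\Delta$ are $C\sqrt N$-Lipschitz. Put $w=(\varepsilon,\sigma_+,(v_1)_+,\dots,(v_N)_+)$. Then $\nabla\Delta=J^\top w/(16\|w\|)$ for a constant matrix $J$ of norm at most $2\sqrt N$. Hence $\operatorname{lip}\nabla\Delta\le CN/\Delta$.

Adding the optimality conditions for the maximizers $p$ and $\tilde p$ at two points gives

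$$\Delta\|p-\tilde p\|\le\|v-\tilde v\|+|\Delta-\tilde\Delta| .$$

By (11), it follows that $\|\nabla\Phi\|\le C\sqrt N$ and $\operatorname{lip}\nabla\Phi\le CN/\Delta$. Since $\nabla f_{\rm lock}=192\nu b\,(\phi',\nabla\Phi)$, this gradient is locally Lipschitz, and

$$\operatorname{lip}\nabla f_{\rm lock}\le C\nu\big(N+\nu b+Nb/\Delta\big). \tag{13}$$

For (a), consider a point within $\alpha/16$ of $\mathcal X_1\cup\mathcal X_2$. If it is that close to $\mathcal X_1$, then $s\le2$ and $\phi(s)<\alpha$. If it is that close to a point of $\mathcal X_2$ with minimum coordinate $\mu$, then $\sigma\ge\mu/2$ and $\phi(s)\le9\mu$. In both cases $\phi(s)-\alpha\le18\sigma_+$, so (11) gives

$$b\le18\sigma_++\max_{l\ge1}(v_l)_++\Delta/2\le305\Delta .$$

We also have $b\le C\sqrt N$, because $b\le4$ on $\mathcal X_1\cup\mathcal X_2$ and $b$ is $C\sqrt N$-Lipschitz. As $\nu\le C\sqrt N$, the right side of (13) is at most $C\nu N$ throughout the tube. Integrating along segments proves (a) for sufficiently large $C_0$.

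For (b), $\nabla f_{\rm lock}$ vanishes on $\mathcal X_1$. On $\mathcal X_2$ it is $C\nu^2$-Lipschitz, by (12) and $b\le4$. Every segment in the path is covered by these two closed convex sets, and $\nu^2\le CN$. This proves (b). ∎

*Proof of Theorem 4.2.* The upper bounds follow from Lemma 2.3 and from Theorem 3.1 with $r=\max\{8,\lceil60R/\rho\rceil\}$.

If $R/\rho<20800$, we use the classical lower bound. Every deterministic $k$-query method has error at least $cLR^2/k^2$ on some globally $L$-smooth convex function with a minimizer of norm at most $R$ (Nemirovski and Yudin, 1983; Drori, 2017).

Otherwise, rescale so that $R=65$, and choose

$$n=\Big\lfloor\min\Big\{4k,\frac R{20800\rho}\Big\}\Big\rfloor,\qquad m=\lceil4k/n\rceil,\qquad L=C_0N(m+\nu).$$

Then $4k\le N\le8k$ and $\rho\le\alpha/16$. Apply Lemma C.1 to $f_\emptyset$ to obtain $Q$ and $U$.

By Lemma C.4, the method has the same run on $f_U\circ Q$ as on $f_\emptyset\circ Q$, and its error on $f_U\circ Q$ is at least $1/4$. By Lemma C.6(a), this function belongs to $\mathcal F(L,R,\rho)$. Since

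$$L\le C\big(k^2/n+k\log(k+1)\big),$$

dividing the error by $LR^2$ gives the lower bound in (1).

For $\rho=0$, take $n=4k$, $m=1$ and $L=4C_0k$. The same argument with Lemma C.6(b) gives $\mathrm{Err}_k(L,R,0)\ge cLR^2/k$. ∎
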